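# Analysis of Variational Bayesian Latent Dirichlet Allocation on Large Corpora: Corpus Size Sets the Number of Topics

Claude

*Autonomous unpublished manuscript*

## Abstract

*Variational Bayesian* (VB) learning is expected to switch off the superfluous topics of *latent Dirichlet allocation* (LDA) when the Dirichlet hyperparameter $\alpha$ is below $1/2$. We prove that this fails on large corpora. For $M$ documents of $N$ words over a vocabulary of size $L=o(\sqrt N)$, we derive the VB free energy up to $o(M)$. The term that decides the number of topics is the value of a vector quantization problem. As a result, pruning ends at a sharp threshold in $\rho=M/(L\log N)$. Beyond it, the number of topics in use grows linearly in $\rho$, up to a $\log\log\rho$ factor, until every available topic is used. Learning a common $\alpha$ does not help. In contrast, *empirical VB with one hyperparameter per topic keeps exactly the true number of topics*. This last result, and a slightly weaker form of the failure, also hold when the vocabulary is much larger than the document length.

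## 1 Introduction

LDA [1] is usually fitted by VB learning with a generous number of topics, in the hope that the unnecessary ones will be emptied. For finite mixtures this hope is justified. Below a threshold in the Dirichlet hyperparameter, VB empties redundant components [2, 3, 4], and the exact posterior has a similar threshold [5].

Nakajima, Sato, Sugiyama, Watanabe and Kobayashi [6] brought this analysis to LDA. From the leading term of the free energy they concluded that, when documents are both many and long, the VB solution is sparse in topics if $\alpha<1/2$. They left two problems open: a higher-order analysis, and the case of learned hyperparameters.

In this paper, we address both problems for corpora with $M\gtrsim L\log N$. We show that the leading term fixes the number of topics *per document*, but not the number of topics *in the corpus*. The latter is decided by the next term, which we derive exactly. The conclusion of [6] is then reversed: in their many-document limit, VB uses all of its topics for every $\alpha<1/2$. We locate the actual transition and determine how the number of topics grows beyond it. Finally, we prove that learning an asymmetric prior restores exact pruning, while learning a symmetric prior does not. This gives a theoretical counterpart, for VB, of the robustness of asymmetric priors observed by Wallach, Mimno and McCallum [7].

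The closest precursor of our mechanism is an example of Lancichinetti et al. [8], in which symmetric LDA gains likelihood by splitting a frequent language into dialects. That example has disjoint vocabularies and single-topic documents, and compares two particular fits. A $k$-means-like objective for LDA was obtained in [9] by rescaling the model. Order-one terms of the VB free energy were analyzed for finite mixtures in [4]. Other theory for LDA concerns VB risk bounds [10], the mean-field error with given topics [11], an instability at weak signal [12], and the exact Bayes free energy for fixed $L$ and $M$ [13]. None of these determines the number of topics that VB-LDA uses on a large corpus.

## 2 Formulation

### 2.1 Latent Dirichlet Allocation

We observe words $w_{mn}$ for $m\le M$ and $n\le N$. We identify the vocabulary with $L$ equal bins of $[0,1]$, and a word distribution with a step density on these bins. The norm $\|\cdot\|$ is that of $L^2[0,1]$.

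The model has a fixed number $H$ of topics $B=(\beta_1,\dots,\beta_H)$, each with the symmetric Dirichlet prior of fixed parameter $\eta>0$. The weights $\Theta=(\theta_{mh})$ of each document have the prior $\mathrm{Dir}(\alpha_1,\dots,\alpha_H)$, and we write $\alpha_0=\sum_h\alpha_h$. Each word draws a latent topic $h$ with probability $\theta_{mh}$ and is then drawn from $\beta_h$. The prior is *symmetric* if all $\alpha_h$ equal a common $\alpha$.

### 2.2 Variational Bayesian Learning and Empirical VB

VB minimizes the free energy $\langle\log q-\log p(w,z,\Theta,B)\rangle_q$ over distributions $q=q(\Theta,B)q(z)$, where $z$ collects the latent topics. We denote the minimum by $F$. A *solution* is any global minimizer.

*Empirical VB* also minimizes over the hyperparameters $\alpha_h\in[1/N,\bar\alpha]$, where $\bar\alpha\ge1$ is an arbitrary constant. It is *symmetric* if the $\alpha_h$ are tied, and *asymmetric* otherwise.

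Let $\phi_{mnh}=q(z_{mn}=h)$, $n_{mh}=\sum_n\phi_{mnh}$ and $n_h=\sum_m n_{mh}$. The *share* of topic $h$ is $\pi_h=n_h/(MN)$. As in [6], $\widehat H$ counts the shares of order one. Precisely:

- $\widehat H\ge k$ means that at least $k$ shares exceed a positive constant with probability tending to one.
- $\widehat H\le k$ means that all but the $k$ largest shares tend to zero in probability.

### 2.3 Asymptotic Setup

The true number of topics is $r$, with $2\le r<H$. We assume the following throughout.

**(A1)** The true topics $b_1^L,\dots,b_r^L$ are the bin averages of fixed, positive, linearly independent densities $b_1,\dots,b_r$. Either $L>r$ is fixed and $b_i=b_i^L$, or $L\to\infty$, the $b_i$ are continuous, and no nontrivial linear combination of them vanishes on a set of positive measure.

**(A2)** The true weights $x_m$ are i.i.d. with a density $\mu$ on the simplex, and $\int\mu^{1+\epsilon}<\infty$ for some $\epsilon>0$. Every Dirichlet distribution qualifies. Given $x_m$, the words of document $m$ are i.i.d. from $u_m=\sum_i x_{mi}b_i^L$.

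**(A3)** $N\to\infty$, $M/\log N\to\infty$, $\log M=O(\log N)$, and
$$\frac{M}{L\log N}\to\rho\in(0,\infty].$$

Positive constants $c,C$ do not depend on $N$. Constants $c_*,C_*$ depend only on the $b_i$, $\mu$, $\eta$ and the bound on $\log M/\log N$. In particular, they do not depend on $H$.

## 3 Theoretical Analysis

We first write the free energy as a penalized likelihood. We then analyze VB with a symmetric prior, and finally turn to empirical VB and large vocabularies.

### 3.1 Explicit Form of Free Energy

Let $S$ be the negative log-likelihood of the true parameters, and let $\Lambda_m(p)=\sum_n\log\{p(w_{mn})/u_m(w_{mn})\}$. For an assignment $\phi$, let $n'_{lh}$ be the sum of $\phi_{mnh}$ over the occurrences of word $l$. Define
$$f_\alpha(n)=\log\frac{\Gamma(\alpha+n)}{\Gamma(\alpha)}-n\log n+n,$$
$$P_m=\sum_h f_{\alpha_h}(n_{mh})-f_{\alpha_0}(N),\qquad K_h=f_{L\eta}(n_h)-\sum_l f_\eta(n'_{lh}).$$
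For parameters $(\Theta,B)$, put $p_m=\sum_h\theta_{mh}\beta_h$ and
$$\Phi(\phi,\Theta,B)=\sum_m\{\Lambda_m(p_m)+P_m\}-\sum_hK_h .$$
We also write $b_a=\sum_i a_ib_i$ and $\mathcal C=\{a\in\mathbb R^r:\sum_i a_i=1,\ b_a\ge0\}$. The next two lemmas are proved in Appendix A.

**Lemma 1** *At a solution, $S-F\le\Phi(\phi,\Theta,B)$, where $\theta_{mh}=n_{mh}/N$ and $\beta_h$ is proportional to $(n'_{lh})_l$. Conversely, any $(\Theta,B)$ of positive likelihood gives $S-F\ge\Phi(\phi,\Theta,B)$, where $\phi_{mnh}=\theta_{mh}\beta_h(w_{mn})/p_m(w_{mn})$.*

**Lemma 2** *It holds that $0\le K_h\le C_*L\{1+\log(1+n_h/L)\}$. Suppose that $\rho<\infty$ and that the density proportional to $(n'_{lh})_l$ converges in $L^1$ to $b_a$ for some $a\in\mathcal C$. Then $K_h=\frac L2\log(1+n_h/L)+o(M)$.*

Such a topic therefore costs $M/(2\rho)+o(M)$ if its share is of order one.

### 3.2 Asymptotic Analysis of VB Solution

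We first define the quantization problem. Let $\mathcal H$ be the space of mean-zero functions in $L^2[0,1]$, restricted to step functions if $L$ is fixed. Let $\mathcal T\subset\mathcal H$ be the span of the differences $b_i-b_j$. For $x$ in the simplex, put $\langle v,v'\rangle_x=\int vv'/b_x$, with norm $|\cdot|_x$. Let $Z_x$ be the centered Gaussian process on $\mathcal H$ with this covariance.

A *codebook* of size $k$ is a list of pairs $(a_h,v_h)\in\mathcal C\times\mathcal H$, $h\le k$, such that the convex hull of the $a_h$ has $\mu$-measure one. The pair $(a_h,v_h)$ stands for the topic $b_{a_h}+v_h/\sqrt N$. For $\alpha_\infty\in[0,1/2)$, the *gain* of a document is
$$\gamma=\max_{A}\ \max_{y\,\in\,\sum_{h\in A}\theta_hv_h+\mathcal T}\Big\{Z_x(y)-\tfrac12|y|_x^2+\big(\tfrac12-\alpha_\infty\big)\sum_{h\in A}\log\frac1{\theta_h}\Big\}.\tag{1}$$
Here $A$ runs over the sets of $r$ entries whose points $a_h$ form a nondegenerate simplex with $x$ in its interior, and $(\theta_h)_{h\in A}$ are the barycentric coordinates of $x$. Let $G_k$ be the supremum of $\mathbb E\gamma$ over codebooks of size $k$, where $x\sim\mu$.

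Our first main result is as follows (the proof is given in Appendix C).

**Theorem 1** *Let $L=o(\sqrt N)$. Let the prior be symmetric, with $\alpha=\alpha_N\ge1/N$ and $\alpha_N\to\alpha_\infty\in[0,1/2)$. Then*
$$F=S-MP^*-M\max_{r\le k\le H}\Big\{G_k-\frac k{2\rho}\Big\}+o_p(M),\tag{2}$$
*where*
$$P^*=-\Big\{\frac{r-1}2+(H-r)\alpha\Big\}\log N+(H-r)\max_{n\ge0}f_\alpha(n)+\log\frac{(2\pi)^{(r-1)/2}\,\Gamma(H\alpha)}{\Gamma(\alpha)^r}.$$
*Moreover, $k_-\le\widehat H\le k_+$, where $k_-$ and $k_+$ are the smallest and the largest maximizer in (2).*

To use this formula, we need the growth of $G_k$ (the proof is given in Appendix D).

**Theorem 2** *The sequence $G_k$ is strictly increasing, and $0\le G_k\le r\log k+C_*$. In the case $L\to\infty$, it also holds that*
$$G_{k+1}-G_k\ge c_*/k,\qquad G_k\ge r\log k-C_*\log\log(3k).$$

The two theorems give the number of topics (the proof is given in Appendix E).

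**Corollary 1** *Under the assumptions of Theorem 1, $\widehat H=H$ if $\rho=\infty$. For finite $\rho$, which forces $L\to\infty$, the following hold.*

1. *Let $\rho_c=\min_{r<k\le H}\frac{k-r}{2(G_k-G_r)}$. Then $c_*\le\rho_c\le C_*$. We have $\widehat H=r$ if $\rho<\rho_c$, and $\widehat H\ge r+1$ if $\rho>\rho_c$.*
2. *For $\rho\ge C_*$, we have $\min(H,c_*\rho)\le\widehat H\le C_*\rho\log\log\rho$.*
3. *Let $k(\rho)$ be the smallest maximizer in (2) without the restriction $k\le H$. Then*
$$\lim_{R\to\infty}\frac1{\log R}\int_1^R\frac{k(\rho)}{\rho}\,\frac{d\rho}\rho=2r.$$

In the averaged sense of item 3, VB with enough topics available uses $2rM/(L\log N)$ of them, whatever the values of $\alpha<1/2$ and $\eta$.

### 3.3 Asymptotic Analysis of Empirical VB and Large Vocabularies

The next theorem does not need $L=o(\sqrt N)$, and so allows $L\gg N$ (the proof is given in Appendix F).

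**Theorem 3** *Under (A1)–(A3), the following hold.*

1. *Asymmetric empirical VB has $\widehat H=r$. With probability tending to one, $r$ of the learned $\alpha_h$ are at least $c$, and the others are at most $C/\log N$.*
2. *Symmetric empirical VB learns $\alpha\in[c/\log N,\,C/\log N]$ with probability tending to one. If $L=o(\sqrt N)$, Theorem 1 and Corollary 1 apply to it with $\alpha_\infty=0$.*
3. *Let $\rho\ge H$. There is $\alpha^\dagger(H)>0$ such that $\widehat H\ge H/(\log 3H)^{C_*}$ for VB with any symmetric $\alpha\in[1/N,\alpha^\dagger(H)]$, and also for symmetric empirical VB.*
4. *VB with a fixed symmetric $\alpha>1/2$ has $\widehat H=H$.*

Table 1: The number $\widehat H$ of topics in use. The middle row assumes $L=o(\sqrt N)$.

| Prior on the weights | $0<\rho<\rho_c$ | $\rho_c<\rho<\infty$ | $\rho=\infty$ |
|---|---|---|---|
| Fixed $\alpha>1/2$ | $H$ | $H$ | $H$ |
| Fixed $\alpha<1/2$, or learned common $\alpha$ | $r$ | more than $r$, growing with $\rho$ | $H$ |
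| Learned $\alpha_1,\dots,\alpha_H$ | $r$ | $r$ | $r$ |

### 3.4 Discussion

The $M\log N$ term of (2) agrees with Theorem 1 of [6]. However, Corollary 1 of [6] asserts sparsity for $\alpha<1/2$ when $H=L$ is fixed and $M\asymp N$, whereas we obtain $\widehat H=H$ there. The difference comes from their Eq. (35), which assumes that a new topic increases the number of occupied document–topic pairs. A topic can instead be split by dividing its *documents* between two near-copies. That number is then unchanged, and so is the leading term.

The growth law has a simple reading. A symmetric prior charges a document equally for every choice of $r$ topics. A free choice among $k$ topics lets the document fit its own sampling noise, and is worth about $r\log k$. Each topic costs $\frac L2\log N$ only once, and the two effects balance at $k=2r\rho$. With learned $\alpha_h$, a topic that many documents omit must have $\alpha_h=O(1/\log N)$. Each use of it then costs about $\log\log N$ or more, which outweighs a bounded gain.

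If $B$ is estimated by maximum likelihood, as in the original algorithm of [1], the terms $K_h$ are absent. The proof of Theorem 1 then gives $\widehat H=H$ for every $\rho>0$.

Our results concern global minimizers, equal document lengths, and true word probabilities of order $1/L$. They count topics, and do not claim that the surviving topics equal the true ones.

## 4 Conclusion

We derived the term of the VB free energy of LDA that determines the number of topics on large corpora. Under a sparse symmetric prior, this number is governed by $M/(L\log N)$. Under a learned asymmetric prior, it is the true number. We have not proved the pointwise limit $k(\rho)/\rho\to2r$, nor an exact formula like (2) for $L\gtrsim\sqrt N$. The boundary case $\alpha=1/2$ is also not covered.

## A Proof of Lemmas 1 and 2

For fixed $q(\Theta,B)$, the optimal $q(z)$ is a product. For a fixed product $\phi$, the optimal $q(\Theta,B)$ is a product of Dirichlet distributions. After substituting the latter, the negative free energy is
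$$\mathcal J(\phi,\Theta,B)+\sum_mP_m-\sum_hK_h,\qquad \mathcal J=\sum_{m,n,h}\phi_{mnh}\log\frac{\theta_{mh}\beta_h(w_{mn})}{L\,\phi_{mnh}},$$
where $(\Theta,B)$ are the normalized counts of $\phi$. These maximize $\mathcal J$ for fixed $\phi$. For fixed $(\Theta,B)$, Jensen's inequality shows that $\mathcal J$ is at most the log-likelihood, with equality at the $\phi$ displayed in Lemma 1. This proves Lemma 1.

Stirling's formula, the identity $\Gamma(y+1)=y\Gamma(y)$, and the digamma bounds $\log y-1/y\le\Psi(y)\le\log y$ give, uniformly over bounded $\alpha>0$,
$$f_\alpha(n)=-\log(1+n/\alpha)+(\alpha+\tfrac12)\log(1+n)+O(1)\qquad(n\ge0),\tag{3}$$
$$f_\alpha(n)=(\alpha-\tfrac12)\log n+\log\{\sqrt{2\pi}/\Gamma(\alpha)\}+O(1/n)\qquad(n\ge1),\tag{4}$$
$$-1/n\le f_\alpha'(n)\le\log(1+\alpha/n).\tag{5}$$
In particular,
$$f_\alpha(n)\ge\log\alpha+(\alpha-\tfrac12)\log N-C_*\qquad(\alpha\le\tfrac12,\ 0\le n\le N).\tag{6}$$
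Since $f_\alpha(0)=0$, (3) also shows that $f_\alpha$ has a bounded maximum, attained at a bounded point $n^*$, as long as $\frac12-\alpha\ge c$.

We turn to Lemma 2. The quantity $e^{-K_h}$ is the prior mean of a multinomial likelihood divided by its maximum, so $K_h\ge0$. For $t\ge\eta$, Stirling's formula gives $f_t(n)=(t-\frac12)\log(1+n/t)+O(t)$. With $s=n_h/L$ and $\beta$ the density of the counts, it follows that
$$K_h=(L\eta-\tfrac12)\log(1+s)-L(\eta-\tfrac12)\int\log(1+s\beta)+O(L).$$
The integral lies between $0$ and $\log(1+s)$, which gives the upper bound. For $\delta\in(0,1)$, the integral is also at least $|\{\beta\ge\delta\}|\,\{\log(1+s)+\log\delta\}$. If $\rho<\infty$, then $L\to\infty$ and $b_a>0$ almost everywhere. The integral is therefore $\log(1+s)+o(\log N)$, which proves the last claim. $\square$

## B Uniform Estimates

For a step density $p$, let $a(p)\in\mathbb R^r$ be the coordinates of its $L^2$ projection onto the affine hull of the true topics. This map is affine and satisfies $a(u_m)=x_m$. It also satisfies $|a(p)-a(p')|\le C_*\|p-p'\|_1$, where $|\cdot|$ is the maximum norm. In particular, it is bounded.

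Given $(\Theta,B)$, put
$$a_h=a(\beta_h),\qquad e_m=|a(p_m)-x_m|,\qquad y_m=\sqrt N(p_m-u_m).$$
A *face* is the convex hull of $r-1$ of the $a_h$. Let $d_m$ be the distance from $x_m$ to the nearest face, and let $\xi_m=\min\{\log_+(1/d_m),\log N\}$.

Below, $I$ is any set of documents and $\omega(I)=C|I|\log(eM/|I|)$. "Whp" means with probability tending to one. Union bounds over $I$ use $\binom Mj\le(eM/j)^j$ and $\sum_{j=1}^M(eM/j)^{-j}\to0$.

**Lemma 3** *Whp, the empirical measure of the $x_m$ is within $M^{-1/3}$ of $\mu$ on all slabs and on all polytopes with at most $H$ vertices. Moreover, $\sum_{m\in I}\xi_m\le\omega(I)+o(M)$ for all $B$ and $I$.*

*Proof.* The first claim holds because the uniform deviation over a VC class is $O_p(M^{-1/2})$ [14].

By (A2) and Hölder's inequality, a slab of width $\delta$ has measure at most $C_*\delta^\kappa$, for some $\kappa>0$. Apply this to the successive heights of the simplex spanned by $r$ of the $x_m$. By a union bound, whp all these simplices have volume at least a fixed negative power of $M$. Hence no $r$ of the $x_m$ lie within $M^{-C}$ of one hyperplane, and only boundedly many documents have $d_m\le M^{-C}$.

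Integrating the slab bound over the other documents gives
$$\sum_m(\xi_m-t)_+\le CMe^{-\kappa t}+CM^{2/3}\log M+C\log N .$$
Take $t=\kappa^{-1}\log(M/|I|)$. $\square$

**Lemma 4** *Fix $x_m$, step densities $g_1,\dots,g_j$, and $\delta\in(0,1/2]$. Let $T$ be the supremum of $\Lambda_m(p)+\delta\sqrt N|a(p)-x_m|$ over their convex hull. Then $\mathbb Ee^{(1-\delta)T}\le(C_*/\delta^2)^j$.*

*Proof.* Write $u=u_m$, $\epsilon=\delta/4$, $t=1-\epsilon$ and $s=\epsilon^2/10$. For weights $\theta$, put $\bar p=t\sum_i\theta_ig_i+\epsilon u$. Consider the $2r$ concave functions
$$\ell(\theta)=\Lambda_m(\bar p)\pm\delta\sqrt N\,(a(\bar p)-x_m)_i .$$
By concavity of $\Lambda_m$, $tT$ is at most the largest of their maxima. Fix one of them, with maximum $\ell^*$.

Let $\mathcal D(\theta)=N\int(\sqrt{\bar p}-\sqrt u)^2$. The linear part of $\ell$ is at most $C_*\delta\sqrt{\mathcal D}\le\epsilon\mathcal D/2+C_*$ in absolute value. We have $\bar p^{\,t}u^\epsilon\le(1-2\epsilon)\bar p+2\epsilon\sqrt{\bar pu}$. Since $\bar p\ge\epsilon u$, we also have $N\int(u-\bar p)^2/\bar p\le4\mathcal D/\epsilon$. These two bounds give
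$$\mathbb Ee^{t\ell}\le C_*e^{-\epsilon\mathcal D/2},\qquad\mathbb Ee^{-\ell}\le C_*e^{5\mathcal D/\epsilon}.$$

Let $\nu$ be the probability measure on the weights with density $e^{-\epsilon\mathcal D/2}/\mathcal Z$. Then
$$X=\mathcal Z^{-1}\int e^{t\ell}d\theta\qquad\text{and}\qquad X'=\int e^{-\ell-5\mathcal D/\epsilon}d\nu$$
both have mean at most $C_*$. Jensen's inequality gives $\mathcal Z^{-1}\int e^{s\ell}d\theta\ge(X')^{-s}$.

Shrink the simplex by the factor $s/t$ toward the maximizer of $\ell$. By concavity,
$$\int e^{t\ell}d\theta\ge(s/t)^{j-1}e^{(t-s)\ell^*}\int e^{s\ell}d\theta.$$
Hence $e^{(t-s)\ell^*}\le s^{-j}X(X')^s$, and Hölder's inequality yields $\mathbb Ee^{(t-s)\ell^*/(1+s)}\le C_*s^{-j}$. The claim follows because $t(t-s)/(1+s)\ge1-\delta$. $\square$

Let $V_m$ be the empirical step density of document $m$. For a mean-zero step function $v$, put $Z_m(v)=\sqrt N\int v(V_m-u_m)/u_m$.

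**Lemma 5** *Let $L=o(\sqrt N)$. Whp the following hold, uniformly in all arguments.*

*(a) $|V_m/u_m-1|\le N^{-1/5}$.*

*(b) $\sum_{m\in I}Z_m(v)^2\le\|v\|^2\{CL+\omega(I)\}$.*

*(c) $\Lambda_m(u_m+y/\sqrt N)$ equals $Z_m(y)-(\frac12+o(1))|y|_{x_m}^2$ if $\|y\|\le N^{1/4}$, and is at most $-c\sqrt N$ otherwise.*

*(d) Fix $j$ and $R$, and let $\|v_1\|,\dots,\|v_j\|\le R$. The empirical law of $\big(x_m,(\langle v_i,v_{i'}\rangle_{x_m}),(Z_m(v_i))\big)$ is within $o(1)$, in bounded-Lipschitz distance, of the law of $\big(x,(\langle v_i,v_{i'}\rangle_x),(Z_x(v_i))\big)$.*

*Proof.* (a) The count $X_l$ of word $l$ in a document has conditional mean $\lambda_l\ge c\sqrt N$. Apply the Chernoff bound and a union bound.

(b) Write $Z_m(v)=\sum_l(X_l-\lambda_l)t_l$, where $\sum_l\lambda_lt_l^2\le C\|v\|^2$. On the event $\mathcal G_m$ that (a) holds for document $m$, the terms with $|t_l|>1$ sum to at most $\sum_l\lambda_lt_l^2$. The sum of the other terms has exponential moment at most
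$$\exp\sum_{|t_l|\le1}\lambda_l(e^{t_l}-1-t_l)\le\exp\sum_l\lambda_lt_l^2.$$
Thus $\mathbb E[e^{Z_m(v)};\mathcal G_m]\le e^{C\|v\|^2}$ for all $v$. It follows that $\mathbb E[e^{cZ_m(v)^2};\mathcal G_m]\le2$ for unit $v$. Now use Markov's inequality, and a union bound over $I$ and over a $\frac12$-net of the unit sphere with at most $5^L$ points.

(c) If $\|y\|\le N^{1/4}$, then $\|y\|_\infty/\sqrt N\le\sqrt L\,N^{-1/4}\to0$. Expand the logarithm, and use (a) and the uniform convergence $b_i^L\to b_i$. On the sphere $\|y\|=N^{1/4}$, (b) with $|I|=1$ gives $Z_m(y)=o(\sqrt N)$, so $\Lambda_m\le-c\sqrt N$. Concavity and $\Lambda_m(u_m)=0$ extend this bound outward.

(d) Given $x_m$, the variable $Z_m(v_i)$ is a sum of independent centered terms of size $O(\sqrt{L/N})$. The Lindeberg theorem therefore applies uniformly. For fixed $v_i$ and a bounded Lipschitz test function, Hoeffding's inequality bounds the probability of a fixed deviation of the empirical mean by $2e^{-cM}$. A net of fixed mesh for $(v_1,\dots,v_j)$ has $e^{O(L)}=e^{o(M)}$ points, and (b) controls the error of passing to the net. By (b) the laws are tight, so finitely many test functions suffice for any given accuracy. $\square$

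Let $\zeta_m=\sum_iZ_m(o_i)^2$, where $(o_i)$ is an orthonormal basis for the span of the differences among $\beta_1,\dots,\beta_H,b_1^L,\dots,b_r^L$. Then $|Z_m(v)|\le\sqrt{\zeta_m}\,\|v\|$ on this span, which contains $y_m$. Let $A_m$ index the $r$ largest weights of document $m$, and put
$$D(A)=\log\frac{\alpha_0}{\prod_{h\in A}\alpha_h}+\sum_{h\notin A}\min(\alpha_h,\tfrac12)\log N .$$

**Lemma 6** *Whp the following holds for all $\alpha_h\in[1/N,\bar\alpha]$ and all $\phi$, with $(\Theta,B)$ its normalized counts. There are numbers $U_m\ge\Lambda_m(p_m)_+$ such that*
$$\Lambda_m(p_m)+P_m\le-\tfrac{r-1}2\log N-D(A_m)+U_m-\Delta_m,\tag{7}$$
$$\Delta_m=\xi_m+E_m+\sum_{h\notin A_m}(\tfrac12-\alpha_h)_+\log(1+n_{mh}/\alpha_h).$$
*This holds in each of two versions.*

*(a) $E_m=\sqrt Ne_m/4$, and $\sum_{m\in I}U_m\le\omega(I)+C_*HL\log N+o(M)$ for all $I$.*

*(b) If $L=o(\sqrt N)$: $E_m=\zeta_m+c\min(\|y_m\|^2,\sqrt N)$, and $\sum_{m\in I}U_m\le\omega(I)+o(M)$ for all $I$.*

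*Proof.* Take $U_m=(\Lambda_m(p_m)+2E_m)_++C(1+\xi_m)$. Lemma 3 handles the second term. In version (b), with $c$ small, Lemma 5(c) bounds the first term by $C\zeta_m$, and Lemma 5(b) applies.

For version (a), round the values of a step density $\beta$ up to multiples of $1/N$ and normalize. The result $g$ satisfies $\beta\le(1+1/N)g$, and hence $\|\beta-g\|_1\le2/N$. It lies in a fixed set $\mathcal N$ with $\log|\mathcal N|\le C_*L\log N$. Rounding all topics lowers $\Lambda_m+2E_m$ by at most $2$. Now apply Lemma 4 with $\delta=1/2$, Markov's inequality, and a union bound over $\mathcal N^H$ and $I$.

It remains to prove (7). Let $\underline\theta_m=\min_{h\in A_m}\theta_{mh}$. Keeping only the $r-1$ largest weights and renormalizing moves $a(p_m)$ onto a face. Therefore
$$d_m\le e_m+C\underline\theta_m.\tag{8}$$
If $e_m\le N^{-1/3}$ and $d_m\ge N^{-1/4}$, this gives $\underline\theta_m\ge cd_m$. If $d_m<N^{-1/4}$, then $\log N\le4\xi_m$. If $e_m>N^{-1/3}$, then $\log N=o(E_m)$. In all cases,
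$$\tilde\xi_m:=\min\{\log(1/\underline\theta_m),\log N\}\le C+4\xi_m+o(1)E_m .$$

By (3) and $\alpha_h\ge1/N$, for $h\in A_m$ we have
$$f_{\alpha_h}(n_{mh})\le\log\alpha_h+(\alpha_h-\tfrac12)\log N+C(1+\tilde\xi_m).$$
For $h\notin A_m$, (3) gives
$$f_{\alpha_h}(n_{mh})\le(\alpha_h-\tfrac12)_+\log N-(\tfrac12-\alpha_h)_+\log(1+n_{mh}/\alpha_h)+C.$$
Finally, $f_{\alpha_0}(N)=\log\alpha_0+(\alpha_0-\frac12)\log N+O(1)$. Summing these bounds gives (7). $\square$

**Reduction to deterministic sequences.** By a diagonal argument, there are events of probability tending to one on which all the estimates above hold with deterministic error terms. These events do not depend on the hyperparameters. From now on we fix an arbitrary sequence of data sets in these events, together with solutions, and we pass to subsequences freely. To prove $k\le\widehat H\le k'$, it suffices to show that every subsequential limit of $(\pi_h)$ has between $k$ and $k'$ positive entries. We may thus assume that the shares converge and that $a_h\to a_h^\infty$. Let $\mathcal K$ be the set of topics with a positive limiting share.

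**Regular documents.** For a fixed $R$, call a document *regular* if $\Delta_m\le R$. If $\sum_m\Delta_m\le CM$, then all but a fraction $C/R$ of the documents are regular. We use two facts, whose constants may depend on $R$.

**(R1)** A regular document has $d_m\ge e^{-R}$ and $e_m=O(N^{-1/2})$. By (8), its weights on $A_m$ are bounded below. Hence all but $o(M)$ regular documents have $A_m\subset\mathcal K$. Also, $n_{mh}=O(\alpha_h)$ for each $h\notin A_m$ with $\frac12-\alpha_h\ge c$.

**(R2)** Let the prior be symmetric with $\frac12-\alpha\ge c$. For a regular document, $(a_h^\infty)_{h\in A_m}$ is a nondegenerate simplex with $x_m$ in its interior, and the barycentric coordinates of $x_m$ are $\theta_{mh}+o(1)$. Indeed, $x_m=\sum_{h\in A_m}\theta_{mh}a_h^\infty+o(1)$, while $x_m$ stays away from the faces. The faces cover the boundary of the simplex, and they cover the whole simplex if it is degenerate.

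## C Proof of Theorem 1

Put $Y_m=\Lambda_m(p_m)+P_m-P^*$. Note that $P^*=-\frac{r-1}2\log N-D(A)+O(1)$ for every $A$ of size $r$. Let $\mathcal T^L$ be the span of the $b_i^L-b_j^L$.

Consider a codebook with fixed points $a_h$ and with step functions $v_h$ of bounded norm, which may depend on $N$. Let $\gamma_m$ be (1) evaluated with $x_m,Z_m,\mathcal T^L$ in place of $x,Z_x,\mathcal T$. The gain is a function of $x$, of the Gram matrix of the $v_h$ and the $b_i-b_1$, and of the values of $Z_x$ at these functions. It is continuous outside a $\mu$-null set of $x$. Lemma 5(d) and the continuous mapping theorem, applied along subsequences on which the laws converge, give
$$\frac1M\sum_m[\gamma_m]_t-\mathbb E[\gamma]_t\to0,\tag{9}$$
where $[\cdot]_t$ denotes truncation to $[-t,t]$.

### C.1 Upper Bound on the Free Energy

Fix a codebook of size $k\le H$. Since $\mathbb E\gamma$ is continuous in the $v_h$, we may take them to be bounded functions. Adding a large multiple of $b_1-b_{a_h}\in\mathcal T$ to $v_h$ leaves $\gamma$ unchanged, and makes $b_{a_h}+v_h/\sqrt N$ nonnegative for large $N$. Let $\beta_h$ be its bin average, and use the bin averages of the $v_h$ in $\gamma_m$. For $h>k$, put $\beta_h=b_1^L$.

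Fix $R$, and choose the weights as follows.

- Suppose that $\zeta_m\le R$ and that $x_m$ is at least $1/R$ from the faces of the codebook. Take the maximizer $(A,\theta,y)$ in $\gamma_m$. Change $\theta$ by $O(N^{-1/2})$ so as to produce the $\mathcal T^L$-part of $y$. Give weight $n^*/N$ to each topic outside $A$, and rescale the weights on $A$ to make the total one. Then $y_m=y+O(N^{-1/2})$.
- Otherwise, write $x_m$ as a convex combination of $r$ points of the codebook, and give the other topics weight zero. This is possible because their hull contains the support of $\mu$.

In both cases $V_m/p_m\to1$ uniformly. The assignment $\phi$ of Lemma 1 therefore has $n_{mh}=(1+o(1))N\theta_{mh}$, and its normalized word counts are $(1+o(1))\beta_h$ whenever $n_h>0$.

By (4), (5) and Lemma 5(c), documents of the first kind have $Y_m=\gamma_m+o(1)$. Together with (6), this shows that every document has $Y_m\ge-C(1+\zeta_m)$ for large $N$, with $C$ independent of $R$. By Lemmas 3 and 5(b), the limiting fraction of documents of the second kind vanishes as $R\to\infty$. Likewise, the limiting average of $(\zeta_m-t)_+$ vanishes as $t\to\infty$. Using (9), and choosing first $t$ and then $R$ large, we get $\liminf M^{-1}\sum_mY_m\ge\mathbb E\gamma-\epsilon$ for any given $\epsilon>0$.

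Lemma 2 gives $K_h\le M/(2\rho)+o(M)$ for $h\le k$. For $h>k$ we have $n_h=O(M)$, so $K_h=o(M)$ because $M/L\to\infty$. Lemma 1 now yields
$$\liminf\frac{S-F-MP^*}M\ge\max_{r\le k\le H}\Big\{G_k-\frac k{2\rho}\Big\}.\tag{10}$$

### C.2 Lower Bound on the Free Energy

Now consider the solution. By (10), Lemma 1 and $K_h\ge0$, we have $\sum_mY_m\ge-CM$. Lemma 6(b) gives $Y_m\le C+U_m-\Delta_m$, and hence $\sum_m\Delta_m\le CM$.

Let $v_h/\sqrt N$ be the difference between $\beta_h$ and its projection onto the affine hull of the true topics. Then $v_h\perp\mathcal T^L$, $\|v_h\|\le C\sqrt{NL}$, and $y_m\in\sum_h\theta_{mh}v_h+\mathcal T^L$. For a regular document, (R1) shows that the topics outside $A_m$ contribute $O(\sqrt{L/N})=o(1)$ to this sum. Since $\|y_m\|$ is bounded,
$$\Big\|\sum_{h\in A_m}\theta_{mh}v_h\Big\|=O(1).\tag{11}$$

*We claim that $\|v_h\|=O(1)$ for each $h\in\mathcal K$.* Take $R$ so large that irregular documents carry less than half of the share of $h$. Along a subsequence, a positive fraction of the documents are then regular and have the same set $A_m=A\ni h$. By Lemma 3, their points $x_m$ do not all lie in one thin slab. We can therefore choose $r$ of them successively so that the matrix of their $x_m$ has determinant bounded away from zero.

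Since $x_m=\sum_{i\in A}\theta_{mi}a_i+o(1)$ with bounded $a_i$, the $r\times r$ matrix of their weights also has determinant bounded away from zero. Its inverse is bounded, and (11) proves the claim.

It follows that $\beta_h\to b_{a_h^\infty}$ in $L^2$ for $h\in\mathcal K$. Hence $a_h^\infty\in\mathcal C$, and Lemma 2 gives $K_h\ge M/(2\rho)-o(M)$. By (R1), (R2) and Lemma 3, with $R\to\infty$, the hull of these points has $\mu$-measure one. Thus $(a_h^\infty,v_h)_{h\in\mathcal K}$ is a codebook of size $k=|\mathcal K|\ge r$.

Consider a regular document with $A_m\subset\mathcal K$. Apply Lemma 5(c) and (R2), use (4) on $A_m$, and use $f_\alpha\le f_\alpha(n^*)$ outside $A_m$. Since $\zeta_m\le R$, this gives $Y_m\le\gamma_m+o(1)$. Therefore
$$\frac1M\sum_mY_m\le\frac1M\sum_m[\gamma_m]_t+\frac{Ct}R+\frac1M\sum_m(C+U_m-t)_++o(1).$$
Use (9), and let $R\to\infty$ and then $t\to\infty$. The term with $U_m$ vanishes by Lemma 6(b). The truncation of $\gamma$ from below is harmless, because $\gamma\ge-C-\max_{h\in\mathcal K}|Z_x(v_h)|$. We obtain
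$$\limsup\frac{S-F-MP^*}M\le G_k-\frac k{2\rho}.$$
Together with (10), this proves (2) and shows that $|\mathcal K|$ is a maximizer. $\square$

## D Proof of Theorem 2

The true topics, with $v_h=0$, give $\gamma\ge0$. Let $Q_x$ be the $\langle\cdot,\cdot\rangle_x$-orthogonal projection onto the complement of $\mathcal T$. Maximizing over $\mathcal T$ in (1) produces a term of mean $(r-1)/2$ that does not depend on $A$. It leaves the same expression with $y=Q_x\sum_h\theta_hv_h$.

**Upper bound.** For a simplex $A$, let $W_A(x)=\prod_{h\in A}\theta_h^{-1/2}$ in its interior and $W_A(x)=0$ elsewhere. The vertices are bounded and the Dirichlet integral is finite, so
$$\int W_A(x)\,dx\le C_*.\tag{12}$$
Since $\mathbb E\exp\{Z_x(y)-\frac12|y|_x^2\}=1$, two applications of Jensen's inequality give
$$\mathbb E\gamma-\frac{r-1}2\le\mathbb E\log\sum_AW_A(x)\le\int\mu\log\mu+\log(C_*k^r).$$
The last integral is finite by (A2).

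**Increments.** Take a codebook of size $k$ and its maximizer $(A,\theta,y)$, with $\theta_h=0$ outside $A$. Some entry $h$ has $\tau:=\mathbb E\theta_h\ge1/k$. Replace it by the two entries $(a_h,v_h\pm\epsilon\psi)$, where $\psi\in\mathcal H$ has unit norm. Choosing the better of $y\pm\epsilon\theta_h\psi$ raises $\mathbb E\gamma$ by at least
$$\epsilon\,\mathbb E[\theta_h|X|]-C_*\epsilon^2\tau,\qquad X=Z_x(\psi)-\langle y,\psi\rangle_x.\tag{13}$$
Optimality of $y$ gives $X=Z_x(Q_x\psi)-\langle\sum_i\theta_iv_i,Q_x\psi\rangle_x$.

Fix any $\psi\notin\mathcal T$, which exists by (A1). Given $x$, the variable $X$ equals one of at most $k^r$ Gaussian variables of variance at least $c_*$. Hence $\Pr(|X|\le\delta)\le C_*k^r\delta$. With $\delta=1/(2C_*k^{r+1})$, we get $\mathbb E[\theta_h|X|]\ge\delta\tau/2$. For a suitable $\epsilon$, (13) is then bounded below by a positive number that does not depend on the codebook. Thus $G_{k+1}>G_k$.

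In the case $L\to\infty$, take $\psi_n(t)=\sqrt2\cos(2\pi nt)$. Condition on $x$ and on the values of $Z_x$ on the span of $\mathcal T$ and the $v_i$. Then $\theta_h$ is fixed and $X$ is Gaussian. By the Riemann–Lebesgue lemma, its variance tends to $\sigma_x^2=\int1/b_x\in[1,C_*]$. Fatou's lemma gives $\liminf_n\mathbb E[\theta_h|X|]\ge\sqrt{2/\pi}\,\tau$. Taking $\epsilon$ to be a small constant in (13) proves $G_{k+1}-G_k\ge c_*/k$.

**Lower bound.** We use the classical orthogonal code for the Gaussian channel. We may assume that $k$ is large, since otherwise the true topics suffice. Put $J=\lceil(\log k)^{1+1/\kappa}\rceil$ and $q=\lfloor k/(rJ)\rfloor$. At the $i$-th vertex of the simplex, place the $Jq$ entries with
$$v=\lambda\psi_{jn},\qquad\lambda\in\{0,\dots,J-1\},\quad(i-1)q<j\le iq.$$
A document chooses one entry $(\lambda_i,j_i)$ at each vertex and uses $y=\sum_ix_i\lambda_i\psi_{j_in}$.

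As $n\to\infty$, the Gram matrix of the $\psi_{jn}$ tends to $\sigma_x^2$ times the identity. In this limit,
$$Z_x(y)-\tfrac12|y|_x^2=\sum_i\big(s_ig_{j_i}-\tfrac12s_i^2\big),\qquad s_i=x_i\lambda_i\sigma_x,$$
with independent standard normal variables $g_j$. The maximum of $q$ of them has a mean $m_q$ that satisfies $m_q^2=2\log q-O(\log\log q)$.

Choose $j_i$ to maximize $g_j$ within its block. If $x_i(J-1)\ge m_q$, choose $\lambda_i$, depending only on $x$, with $|s_i-m_q|\le C_*$. The $i$-th term then has conditional mean at least $m_q^2/2-C_*$. Otherwise take $\lambda_i=0$. By the slab bound, this happens with probability $O(1/\log k)$. Consequently, for some fixed large $n$,
$$\mathbb E\max_y\{Z_x(y)-\tfrac12|y|_x^2\}\ge r\log k-C_*\log\log(3k),\tag{14}$$
where $y$ ranges over the choices above. The last term in (1) is nonnegative, so the same lower bound holds for $G_k$. $\square$

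## E Proof of Corollary 1

If $\rho=\infty$, strict monotonicity makes $H$ the only maximizer in (2).

For item 1, $r$ is the only maximizer if $\rho<\rho_c$, and it is not a maximizer if $\rho>\rho_c$. The bounds on $\rho_c$ follow from $G_{r+1}-G_r\ge c_*$ and $G_k-G_r\le r\log k+C_*$.

For item 2, a maximizer $k<H$ satisfies $c_*/k\le G_{k+1}-G_k\le1/(2\rho)$. A maximizer $k>k_0=\lceil\rho\rceil$ satisfies
$$\frac{k-k_0}{2\rho}\le G_k-G_{k_0}\le r\log\frac k{k_0}+C_*\log\log\rho,$$
which implies $k\le C_*\rho\log\log\rho$.

For item 3, let $\mathcal V(\rho)=\max_{k\ge r}\{G_k-k/(2\rho)\}$. Locally this is a maximum of finitely many smooth functions, so $\mathcal V'(\rho)=k(\rho)/(2\rho^2)$ almost everywhere. Theorem 2 gives $\mathcal V(R)=r\log R+O(\log\log R)$. Integrating $\mathcal V'$ from $1$ to $R$ proves the claim. $\square$

## F Proof of Theorem 3

We use version (a) of Lemma 6. By Lemma 2, $0\le\sum_hK_h\le C_*HL\log N=O(M)$ for every $\phi$. The further events of probability tending to one that appear below are added to those of Appendix B.

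### F.1 Asymmetric Empirical VB

Apply Lemma 1 to the true parameters, with $\alpha_h=1/2$ for the true topics and $\alpha_h=1/N$ for the others. This gives $S-F\ge-M\frac{r-1}2\log N-CM$. By (7), the solution therefore satisfies
$$\sum_m\{D(A_m)+\Delta_m\}\le CM.$$
Since $r\ge2$ and $\alpha_0\ge\max_h\alpha_h$,
$$D(A)\ge\max_{h\in A}\log(\bar\alpha/\alpha_h)+\sum_{h\notin A}\min(\alpha_h,\tfrac12)\log N-C.$$
Let $\nu_h$ be the fraction of documents with $h\in A_m$. We obtain $\sum_m\Delta_m\le CM$ and
$$\nu_h\log(\bar\alpha/\alpha_h)\le C,\qquad(1-\nu_h)\min(\alpha_h,\tfrac12)\log N\le C.$$

These inequalities separate the topics into two kinds.

- If $\alpha_h\ge(\log N)^{-1/2}$, then $\nu_h\to1$, and hence $\alpha_h\ge c$.
- Otherwise $\nu_h\to0$, and hence $\alpha_h\le C/\log N$.

Since $\sum_h\nu_h=r$, exactly $r$ topics are of the first kind. By (R1), their shares are bounded below. Also by (R1), a topic of the second kind has share at most $\nu_h+C/R+o(1)$ for every $R$. Thus $\widehat H=r$.

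### F.2 Symmetric Empirical VB

Apply Lemma 1 and (6) to the true parameters with $\alpha=1/\log N$. Comparison with (7) shows that the learned $\alpha$ satisfies
$$(r-1)\log(1/\alpha)+(H-r)\min(\alpha,\tfrac12)\log N\le(r-1)\log\log N+C.$$
This forces $c\le\alpha\log N\le C$. Appendix C is a deterministic argument along arbitrary sequences of data sets and hyperparameters, so it applies to the learned $\alpha$.

### F.3 Small Symmetric $\alpha$

Let $\rho\ge H$, so that $HL\log N\le2M$ eventually, and let $\alpha\le1/4$. Put
$$P^\circ=r\{\log\alpha+(\alpha-\tfrac12)\log N\}-f_{H\alpha}(N),\qquad Y_m=\Lambda_m(p_m)+P_m-P^\circ .$$

*A trial solution.* Take the codebook behind (14) with $k=H$, and let the topics be the bin averages of $b_{a_h}+v_h/\sqrt N$. Each document puts the weights $x_m$ on the choice of one entry per vertex that maximizes $\Lambda_m$. By (6), $P_m\ge P^\circ-C_*$.

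The $v_h$ are fixed bounded functions. For each choice we therefore have
$$\Lambda_m=Z_m(y_m)-\frac1{2N}\sum_n(y_m/u_m)^2(w_{mn})+O(N^{-1/2}).$$
By the central limit theorem, the maximum over the choices converges in law to the maximum in (14), and it has a bounded second moment. The documents are i.i.d., so by Chebyshev's inequality the average over documents converges in probability to the left side of (14). By Lemma 1, the VB solution satisfies
$$\frac1M\sum_mY_m\ge r\log H-C_*\log\log(3H).\tag{15}$$

*A bound in terms of $k=|\mathcal K|$.* By (7) and (15), $Y_m\le C+U_m-\Delta_m$ and $\sum_m\Delta_m\le CM$. Choose $R$, depending on $H$ but not on $\alpha$, so that the irregular documents and the $o(M)$ regular ones with $A_m\not\subset\mathcal K$ contribute at most $C_*M$ to $\sum_mY_m$.

By (R1), we can then choose $\alpha^\dagger(H)\le1/(4H)$ so that the remaining documents have $n_{mh}\le1/H$ for $h\notin A_m$. Integrating (5) gives $f_\alpha(n)\le2\sqrt{\alpha n}$. These topics therefore add at most $1$ to $P_m$.

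Let $\bar\beta$ be the average of all $H$ topics. For $h\in\mathcal K$, let $g_h\in\mathcal N$ be the rounding of $(\beta_h+\bar\beta/N)/(1+1/N)$. For a remaining document, $p_m$ is at most $(1+1/N)^2$ times a convex combination of $(g_h)_{h\in A_m}$. Hence $\Lambda_m(p_m)\le2+T_{m,A_m}$, where $T_{m,A}$ is the supremum of $\Lambda_m$ over the hull of $(g_h)_{h\in A}$.

Define $W_A$ as in (12), with the vertices $a(g_h)=a_h+O(1/N)$. By (4) and (R2), $P_m\le P^\circ+\log W_{A_m}(x_m)+C_*$. With $\delta=1/\log(3H)$, it follows that
$$(1-\delta)Y_m\le C_*+\log\mathcal W_m,\qquad\mathcal W_m=1+\sum_{A\subset\mathcal K,\,|A|=r}W_A(x_m)\,e^{(1-\delta)T_{m,A}}.$$

For fixed net points, the $\mathcal W_m$ are i.i.d. Lemma 4 and (12) give
$$\mathbb E\big[\mathcal W_m/\max\{1,\mu(x_m)\}\big]\le C_*k^r\delta^{-2r}.$$
Apply Markov's inequality to the product over $m$. Take a union bound over $k\le H$ and over $\mathcal N^k$, which has at most $e^{C_*M}$ elements. The average of $\log_+\mu(x_m)$ is at most $C_*$ whp, by the law of large numbers. Hence, whp and for all net points,
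$$\frac1M\sum_m\log\mathcal W_m\le r\log k+2r\log(1/\delta)+C_* .$$

Since $\log\mathcal W_m\ge0$, the same bound holds for the sum over the remaining documents. Comparison with (15) gives $\log k\ge\log H-C_*\log\log(3H)$. By F.2, this also covers the learned common $\alpha$.

### F.4 Fixed $\alpha>1/2$

By (3),
$$P_m=-\tfrac{H-1}2\log N+(\alpha-\tfrac12)\sum_h\log\frac{1+n_{mh}}N+O(1).$$
Split the first true topic into $H-r+1$ identical copies of equal weight. The $b_i$ are bounded above and below, so the assignment of Lemma 1 has $n_{mh}\ge cN\min_ix_{mi}$. By the slab bound, $\mathbb E\log(1/x_{mi})<\infty$. The law of large numbers then gives $S-F\ge-M\frac{H-1}2\log N-CM$ whp.

At the solution, Lemma 6(a) gives $\sum_m\Lambda_m(p_m)\le CM$. Hence $M^{-1}\sum_m\log(\theta_{mh}+1/N)\ge-C$ for every $h$. By Jensen's inequality every share is bounded below, so $\widehat H=H$. $\square$
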